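# Automatic Differentiation and Nested Iterative Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation is asymptotically correct for a convergent smooth iteration whose Jacobian at the limit has spectral radius less than one. We show that this property is not preserved by nesting, when the inner loop resumes from its last value and ends on a stopping test. For two scalar affine loops with slowly vanishing tolerances and distinct constant starting values, the values converge and the derivatives blow up exponentially at every input. For every geometric rate of the tolerances, another example fails on an interval of inputs and survives small $C^1$ perturbations. We then bound the loss. For a branching process with uniformly $C^\infty$ branches, at almost every input where the values converge linearly, the derivative loses asymptotically no more bits than the branch decisions carry about the input. The bound is attained. It follows that, for $C^\infty$ loops with geometrically vanishing tolerances, never letting the inner iteration count decrease restores convergence of the derivatives at almost every input where the values converge.

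**Key words:** automatic differentiation, nested iterations, stopping criterion, warm start, entropy.

## 1 Introduction

Many programs evaluate a function $u\mapsto y_*(u)$ by running an iteration $y_{k+1}=\Phi(y_k,u)$. Gilbert [6] proved that such a process is *safe* for automatic differentiation, in the sense that $y_k'(u)\to y_*'(u)$, when $\Phi$ is smooth and $\Phi'_y(y_*,u)$ has spectral radius less than one.

His analysis assumes that the program has only one iterative process. The stopping criterion then merely decides where a given sequence is cut. When one loop sits inside another, the inner criterion is consulted at every outer iteration and shapes the whole sequence. It acts as a feedback on the values, whereas the derivatives are propagated through the executed instructions with no feedback of their own. We therefore ask: *is a safe loop inside a safe loop safe?*

The following program shows that it need not be.

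```
y := 1;  z := 0
for k = 0, 1, 2, ...
    repeat  step := 0.05*(y - z);  z := z + step  until |step| <= 0.96^k
    y := u + 100*(y - z)
```

The inner loop is a contraction that solves $z=y$. If it were run to its limit, the outer loop would return $y=u$ in one step. As written, the program converges linearly to $u$ for every real $u$. For every real $u$, the error in the computed derivative grows exponentially (Proposition 2). No universal geometric rate of the tolerances prevents such failures, and they persist under perturbation (Proposition 3).

Our main positive result, Proposition 5, measures the damage that the tests can do. Let $I_k(u)$ be the number of bits that the first $k$ inner iteration counts reveal about a uniformly distributed input. For $C^\infty$ loops, at almost every input where the values converge with root factor $\alpha<1$,

$$\text{derivative error after $k$ outer iterations}\ \le\ 2^{I_k(u)}\,(\alpha+o(1))^k .$$

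This holds for general branching processes with uniformly smooth branches, none of which need be a contraction, and it is sharp (Proposition 6). It also suggests a remedy, which is to make the counts uninformative. Section 5 does this by storing one integer.

Earlier extensions of Gilbert's result cover secant methods [7], iteration maps that vary with $k$ [2, 10], and nonsmooth maps [3]. They impose a contraction condition on the steps actually executed, or on their limit. Here only the two *ideal* loops contract, and the executed steps may expand. Bolte, Pauwels and Vaiter [3] give a nonsmooth heavy-ball iteration whose derivatives diverge at a particular parameter value. It is also known that a test on values can stop a loop before the derivatives are accurate [6, 8], and that derivative errors can grow during an initial phase [9, 12]. Iterating longer cures these last two effects, but it aggravates ours. Akbarzadeh, Hückelheim and Müller [1] study the consistent differentiation of incompletely converged linear solvers. To our knowledge, neither the failure under nesting nor the information bound has been established before.

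The bound is related to the data-rate theorem of control theory [13] and to the inequality between Lyapunov exponents and entropy for $C^\infty$ maps [4]. Its proof borrows Yomdin's idea [14] of replacing smooth maps by Taylor polynomials at small scales. Throughout, arithmetic is exact.

## 2 A Class of Nested Iterative Processes

The input $u$ ranges over an open set $U\subset\mathbb R^p$. The state $w=(y,z)\in\mathbb R^n$ consists of outer variables $y$ and inner variables $z$. They are updated by $C^\infty$ maps $\Phi(y,z,u)$ and $\Psi(y,z,u)$, defined on an open set. The starting point $w_0$ is a $C^\infty$ function of $u$.

Let positive tolerances $\epsilon_k$ be given. Outer iteration $k\ge0$ sets $z^{(0)}=z_k$ and computes $z^{(m)}=\Psi(y_k,z^{(m-1)},u)$. The *count* $m_k$ is the smallest $m\ge\underline m_k$ such that

$$\|z^{(m)}-z^{(m-1)}\|\le\epsilon_k. \tag{1}$$

Then

$$z_{k+1}=z^{(m_k)},\qquad y_{k+1}=\Phi(y_k,z_{k+1},u).$$

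The integer $\underline m_k\ge1$ is a floor on the count. The usual choice $\underline m_k=1$ will be called the *plain rule*.

Let $w_*=(y_*,z_*)$ be a $C^\infty$ function on $U$ such that $y_*=\Phi(w_*,u)$ and $z_*=\Psi(w_*,u)$. Writing $\rho$ for the spectral radius, we call $(\Phi,\Psi)$ a *safe pair* if, at every point $(w_*(u),u)$,

$$\rho(\Psi'_z)<1\quad\text{and}\quad\rho(R)<1,\qquad\text{where } R=R(u):=\Phi'_y+\Phi'_z(I-\Psi'_z)^{-1}\Psi'_y. \tag{2}$$

The first inequality is Gilbert's condition for the inner loop. It yields a local solution $\zeta(y,u)$ of $z=\Psi(y,z,u)$. The second is his condition for the ideal outer loop $y\mapsto\Phi(y,\zeta(y,u),u)$, whose Jacobian is $R$.

Denote by $\Theta_m(w,u)$ the result of $m$ inner steps followed by one outer step, so that

$$w_{k+1}=\Theta_{m_k}(w_k,u). \tag{3}$$

In either mode, automatic differentiation applies the chain rule to (3) with the counts held fixed. We write $\dot w_k$ for the derivative so obtained, and put

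$$e_k=w_k-w_*(u),\qquad \dot e_k=\dot w_k-w_*'(u),$$

$$\alpha_0(u)=\limsup_{k\to\infty}\|e_k\|^{1/k},\qquad \alpha_1(u)=\limsup_{k\to\infty}\|\dot e_k\|^{1/k}.$$

Every $\Theta_m(\cdot,u)$ fixes $w_*(u)$. Hence

$$\dot e_{k+1}=(\Theta_{m_k})'_w(w_k,u)\,\dot e_k+\big[\Theta'_{m_k}(w_k,u)-\Theta'_{m_k}(w_*,u)\big]\cdot(w_*'(u),I). \tag{4}$$

We say that the process *converges at $u$* if all the iterates are defined and $e_k\to0$. The next proposition collects some standard facts. For two-stage iterations see [11], and for part (iv) see [2, 10].

**Proposition 1.** *Consider a safe pair, arbitrary floors, and tolerances $\epsilon_k\to0$. Put $\theta=\limsup\epsilon_k^{1/k}$ and fix $u\in U$.*

*(i) On some neighborhood of $(w_*(u),u)$, all the $\Theta_m$ are defined, and their derivatives of any given order $r\ge0$ are bounded independently of $m$.*

*(ii) The process converges at $u$ if $\|e_0\|$ and $\sup\epsilon_k$ are small enough. Whenever it converges, $\alpha_0(u)\le\max\{\rho(R),\theta\}$.*

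*(iii) If it converges and $\liminf\epsilon_{k+1}/\epsilon_k>\rho(R)$, there is an integer $\bar m$ such that (1) holds for all $m\ge\bar m$ and all large $k$.*

*(iv) If it converges and $m_k\to\infty$, then $\alpha_1(u)\le\max\{\rho(R),\theta\}$.*

**Proof.** Take $\sigma\in(\rho(R),1)$, and norms in which $\|R\|<\sigma$ and $\|\Psi'_z(w_*,u)\|<\tau<1$. Choose closed balls $Y,Z,V$ around $y_*,z_*,u$ such that, on $Y\times Z\times V$, the map $\Psi$ takes values in $Z$ and $\|\Psi'_z\|\le\tau$. Shrink $Y$ so that the ideal outer map at $u$ is a $\sigma$-contraction of $Y$.

Let $b_r(m)$ be the supremum of the norm of the $r$th derivative of $z^{(m)}$ with respect to $(y,z,u)$. If the lower-order derivatives are bounded independently of $m$, the chain rule gives $b_r(m+1)\le\tau b_r(m)+C_r$. Induction on $r$ proves (i).

If $w_k\in Y\times Z$, the inner loop terminates, and (1) implies $\|z_{k+1}-\zeta(y_k,u)\|\le C\epsilon_k$. Therefore

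$$\|y_{k+1}-y_*\|\le\sigma\|y_k-y_*\|+C\epsilon_k,\qquad \|z_{k+1}-z_*\|\le C(\|y_k-y_*\|+\epsilon_k). \tag{5}$$

For small tolerances, the iterates thus remain in $Y\times Z$ and converge. Any convergent run eventually satisfies (5), and $\sigma$ can be taken arbitrarily close to $\rho(R)$. This proves (ii).

For (iii), take $\sigma<\liminf\epsilon_{k+1}/\epsilon_k$. Then (5) gives $\|e_k\|=O(\epsilon_k)$, so the left side of (1) is at most $C\tau^m\epsilon_k$ for large $k$.

For (iv), part (i) shows that the last term of (4) is $O(\|e_k\|)$, and that

$$(\Theta_{m_k})'_w(w_k,u)\to\begin{pmatrix}R&0\\ \zeta'_y&0\end{pmatrix}.$$

This matrix has spectral radius $\rho(R)$. In a suitable norm, $\|\dot e_{k+1}\|\le\sigma\|\dot e_k\|+C\|e_k\|$ for large $k$, and (ii) completes the proof. □

The case left open is that of counts that do not tend to infinity. By (iii), this is the normal situation when the tolerances decrease more slowly than the ideal outer loop converges. Keeping the counts bounded is indeed the purpose of a warm start.

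## 3 Safe Pairs with Divergent Derivatives

Take $y,z,u\in\mathbb R$ and

$$\Psi(y,z,u)=dz+(1-d)y,\qquad \Phi(y,z,u)=u+\beta(y-z),\qquad d=0.95,\quad\beta=100. \tag{6}$$

Here $w_*=(u,u)$, $\Psi'_z=d$ and $R=0$, so the pair is safe. The outer step is Newton's step for the equation $y-u-\beta(y-\zeta(y))=0$, with $\zeta(y)$ in the residual supplied by the inner loop.

**Proposition 2.** *Apply the plain rule to (6), with constant starting values $y_0\ne z_0$. Suppose that $0.95\le\epsilon_{k+1}/\epsilon_k\le1$ for all large $k$. Then, for every $u\in\mathbb R$, there is $c>0$ such that, for all large $k$,*

$$|y_{k+1}-u|\le1900\,\epsilon_k,\qquad |\dot y_k-1|+|\dot y_{k+1}-1|\ge c\,\frac{1.1^k}{\epsilon_k}.$$

**Proof.** Put

$$a_k=y_k-u,\quad s_k=z_k-y_k,\quad \mu_k=d^{m_k},\quad v_k=\mu_ks_k,\quad t_k=\frac{d\,\epsilon_k}{1-d}=19\epsilon_k.$$

Test (1) reads $d^m|s_k|\le t_k$. The minimality of $m_k$ gives

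$$|v_k|\le t_k,\qquad \mu_k\ge d\min\{1,t_k/|s_k|\}. \tag{7}$$

In particular, $|s_k|>t_k$ implies $|v_k|\ge dt_k$. Since $z_{k+1}=y_k+v_k$, we have

$$\begin{pmatrix}a_{k+1}\\ s_{k+1}\end{pmatrix}=\begin{pmatrix}0&-\beta\mu_k\\ 1&(1+\beta)\mu_k\end{pmatrix}\begin{pmatrix}a_k\\ s_k\end{pmatrix}. \tag{8}$$

Thus $|a_{k+1}|=\beta|v_k|\le1900\epsilon_k$, which is the first assertion. Also, for $k\ge1$,

$$s_{k+1}=v_k+\beta(v_k-v_{k-1}). \tag{9}$$

We next show that the product of the determinants $\beta\mu_k$ grows. All indices in this argument are large. By (9), we always have $|s_j|\le(1+2\beta)t_{j-2}$. Call $j$ *quiet* if

$$|s_j|\le\big(1+\beta(1-d^2)\big)t_{j-2}.$$

We claim that one of any three consecutive indices is quiet. Suppose that $k$ and $k+1$ are not. Then $|s_k|>t_k$ and $|s_{k+1}|>t_{k+1}$, so

$$dt_k\le|v_k|\le t_k,\qquad d^2t_k\le|v_{k+1}|\le t_k.$$

By symmetry, assume $v_k>0$. Then $v_k\ge d^2t_{k-1}$, and (9) gives $s_{k+1}\ge-\beta(1-d^2)t_{k-1}$. Since $k+1$ is not quiet, $s_{k+1}$ must be positive, and so is $v_{k+1}$. Both $v_k$ and $v_{k+1}$ therefore lie in $[d^2t_k,t_k]$. By (9), the index $k+2$ is quiet.

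If $|s_j|\le Gt_{j-2}$ with $G\ge1$, then (7) gives $\mu_j\ge d^3/G$. The claim now yields

$$\prod_{j=k}^{k+2}\beta\mu_j\ \ge\ \frac{\beta^3d^9}{(1+2\beta)^2\big(1+\beta(1-d^2)\big)}=\frac{10^6\cdot0.95^9}{201^2\cdot10.75}>1.45>1.1^3. \tag{10}$$

The computed derivatives $(\dot a_k,\dot s_k)=(\dot y_k-1,\dot z_k-\dot y_k)$ also obey (8), and start from $(-1,0)$. The Wronskian $W_k=a_k\dot s_k-s_k\dot a_k$ therefore satisfies

$$W_0=z_0-y_0\ne0,\qquad W_{k+1}=\beta\mu_kW_k.$$

By (10), $|W_k|\ge c'\,1.1^k$ for some $c'>0$. Finally, $s_{k+1}=a_k-(1+1/\beta)a_{k+1}$, and the same relation holds for the derivatives. Hence

$$|W_{k+1}|=|a_{k+1}\dot a_k-a_k\dot a_{k+1}|\le2000\,\epsilon_k\,(|\dot a_k|+|\dot a_{k+1}|),$$

which gives the second assertion. □

The mechanism is that the executed steps expand area. The test steers the error in the value into a contracting direction, so every other direction must expand. The hypothesis covers all schedules $\epsilon_k=\epsilon_0/(k+1)^a$ with $a\ge0$, however small $\epsilon_0$ is.

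Relative tolerances fail too. Append an outer variable $\tilde y$ with $\tilde y_0=1$ and $\tilde y_{k+1}=0.97\tilde y_k$. The pair remains safe. For $k\ge1$, let

$$\epsilon_k=\eta\Delta_k,\qquad \Delta_k=\max\{|y_k-y_{k-1}|,|\tilde y_k-\tilde y_{k-1}|\},\qquad 0<\eta\le10^{-4}.$$

The bound $|a_{k+1}|\le1900\epsilon_k$ holds for any tolerances. It shows that the ratios $r_k=\Delta_k/|\tilde y_k-\tilde y_{k-1}|$ satisfy $r_{k+1}\le\max\{1,(r_k+r_{k-1})/4\}$ for $k\ge2$. So eventually $r_k=1$ and $\epsilon_{k+1}/\epsilon_k=0.97$. The proof above treats one input at a time, and therefore applies for every such $\eta$.

One might still blame slow schedules, or the affine form of (6). The next result excludes both explanations.

**Proposition 3.** *Let $0<\theta<1<\Lambda$. There exist an affine pair with $y\in\mathbb R^2$ and $z,u\in\mathbb R$, a constant $w_0$, an open interval $U$, and numbers $\epsilon_0,\gamma>0$ with the following property. Every $C^\infty$ pair within $\gamma$ of the affine pair in the uniform $C^1$ norm is safe and, under the plain rule with $\epsilon_k=\epsilon_0\theta^k$, satisfies*

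$$\|e_k\|\le C\theta^k,\qquad \|\dot e_k\|\ge c\Lambda^k$$

*for all $u\in U$ and $k\ge0$, with constants $c,C>0$.*

**Proof.** Put $g=\Lambda/\theta$. With $d<1$ to be chosen, let $\epsilon_0=(1-d)/d$ and

$$\Psi=dz+(1-d)y^1,\qquad \Phi=\big(u+y^2+g(z-y^1),\ -g\theta(z-y^1)\big),$$

where superscripts denote components. The solution is $(u,0,u)$ and $R$ is nilpotent. For small $\gamma$, a perturbed pair has a solution $w_*$ within $O(\gamma)$ of this one in the $C^1$ norm, and (2) persists.

We describe an error vector by the coordinates $x=(\delta y^1,\delta y^2,\delta z-\delta y^1)$. For the affine pair, $\Theta_m$ acts on errors by

$$x\mapsto Nx+d^mx^3\,b,\qquad Nx=(x^2,0,x^1-x^2),\qquad b=(g,-g\theta,1-g).$$

The map $N$ is nilpotent, so we may use a norm with $\|N\|\le\theta/2$. The vector $\bar x=(0,-g,1/\theta)$ satisfies $N\bar x+b=\theta\bar x$. Let $w_0$ be the point whose error for the affine pair at $u=0$ is $\bar x$.

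We choose a small $\delta>0$ first, then $d$ close to $1$, and finally a small $\gamma$ and a small interval $U$ around $0$.

*The values.* Put $x_k=e_k/\theta^k$. We prove by induction that $\|x_k-\bar x\|\le\delta$. This holds for $k=0$. Take $\delta$ so small that $1<x^3<2/\theta$ on this ball, and let $\bar m$ satisfy $2d^{\bar m}/\theta\le d$. For $m\le\bar m$, the perturbed steps fix $w_*$, and their derivatives are within $O(\gamma)$ of the affine ones. Test (1) thus reads

$$|d^mx_k^3+O(\gamma)|\le1.$$

For small $\gamma$, it fails if $d^mx_k^3\ge1/d$ and succeeds if $d^mx_k^3\le d$. Therefore $m_k\le\bar m$ and $\nu_k:=d^{m_k}x_k^3\in[d^2,1/d]$. Moreover,

$$x_{k+1}-\bar x=\theta^{-1}N(x_k-\bar x)+\theta^{-1}(\nu_k-1)b+O(\gamma).$$

With our order of choices, the three terms have norms at most $\delta/2$, $\delta/4$ and $\delta/4$. The induction is complete. It also shows that $d^{m_k}=\nu_k/x_k^3$ can be kept as close to $\theta$ as we wish.

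*The derivatives.* Define $Mx=Nx+\theta x^3b$, that is,

$$M=\begin{pmatrix}0&1&g\theta\\ 0&0&-g\theta^2\\ 1&-1&(1-g)\theta\end{pmatrix}.$$

Its characteristic polynomial is $(t-\theta)(t^2+\Lambda t-\Lambda)$. One eigenvalue $\lambda$ is less than $-\Lambda$, and the other two lie in $(0,1)$. Write $x=x^++x^-$, where $x^+$ is on the eigenline of $\lambda$ and $x^-$ is in the complementary invariant plane.

A left eigenvector $l$ for $\lambda$ satisfies $l_3=\lambda l_1$ and $l_1-l_3=\lambda l_2$, so $l_1\ne0$. The vector $(-1,0,0)$ thus has a nonzero component on the eigenline. Choose a norm $|x|=\max\{|x^+|,|x^-|\}$ in which $M$ has norm at most $1$ on the plane, scaled so that this vector has $|x^+|=2$ and $|x^-|\le1$. Since $\dot e_0=(-1,0,0)+O(\gamma)$, we have $|\dot e_0|=|\dot e_0^+|\ge1$.

Put $\kappa=\min\{|\lambda|-\Lambda,\Lambda-1\}$. Neither $\kappa$ nor the norm depends on $\delta$, $d$ or $\gamma$. The last term in (4) is $O(\gamma)$, so our choices can ensure that

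$$|\dot e_{k+1}-M\dot e_k|\le\kappa|\dot e_k|\qquad\text{whenever }|\dot e_k|\ge1.$$

If $|\dot e_k|=|\dot e_k^+|\ge1$, it follows that $|\dot e_{k+1}^+|\ge\Lambda|\dot e_k|\ge|\dot e_{k+1}^-|$. By induction, $|\dot e_k|\ge\Lambda^k$. □

## 4 An Information Bound on the Derivative Error

The result of this section does not depend on the nested structure. We consider any process of the form (3) under the following hypothesis.

**(H)** The set $U$ is bounded and open, and $w_0$ and $w_*$ are $C^\infty$ on $U$. The maps $\Theta_m$ form a countable family of $C^\infty$ maps on open sets, and have property (i) of Proposition 1 at every $u\in U$. The decisions $m_k$ are measurable functions of $u$.

We assume neither that the $\Theta_m$ contract nor that they fix $w_*$. Define

$$P_k(u)=\big|\{u'\in U:\ m_j(u')=m_j(u)\text{ for }0\le j<k\}\big|,$$

where $|\cdot|$ is Lebesgue measure. The information mentioned in the introduction is $I_k(u)=\log_2(|U|/P_k(u))$.

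The main step is an estimate for a fixed word of decisions. It must be uniform in the word.

**Lemma 4.** *Let $g:\mathbb R^p\to\mathbb R^n$ and $F_m:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ be $C^\infty$, with derivatives of each order $r\ge1$ bounded independently of $m$. Let $B$ be a cube, $0<\theta<1$ and $\eta>0$. For a word $\omega=(m_0,\dots,m_{k-1})$, put $f_0=g$, $f_{j+1}(u)=F_{m_j}(f_j(u),u)$, and*

$$E_\omega=\{u\in B:\ \|f_j(u)\|\le\theta^j\text{ for }0\le j\le k\}.$$

*There is a constant $C$, independent of $k$ and $\omega$, such that*

$$\int_{E_\omega}\|f_k'(u)\|\,du\le C\,2^{\eta k}\theta^k .$$

**Proof.** We shall approximate $f_k$ and $f_k'$, on small pieces of $E_\omega$, by a polynomial of bounded degree and its derivative.

Put $X_j(u)=(f_j(u),u)$ and $G_m(x,u)=(F_m(x,u),u)$. Let $L\ge2$ bound the first derivatives of $X_0$ and of the $G_m$. Every composition $H$ of at most $\ell$ of these maps satisfies

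$$\|H^{(r)}\|\le C_rL^{r\ell},\qquad r\ge1. \tag{11}$$

This is clear for $r=1$. For $r\ge2$, the chain rule and induction on $r$ show that the corresponding suprema satisfy $b_r(\ell+1)\le Lb_r(\ell)+C_r'L^{r\ell}$. This gives (11), because $L<L^r$. By (11), it suffices to treat large $k$. Below, the meaning of "large" does not depend on $\omega$ or on the piece considered.

*Step 1: nearby inputs in $E_\omega$ have nearby orbits.* Divide $B$ into equal cubes of side $h\in[2^{-\eta k-1},2^{-\eta k}]$. Let $Q$ be one that meets $E_\omega$, and fix $\bar u\in Q\cap E_\omega$. For $u\in Q\cap E_\omega$ and $j\le k$,

$$\|X_j(u)-X_j(\bar u)\|\le C\min\{L^jh,\ \theta^j+h\}.$$

Use the first bound when $L^j\le2^{\eta k/2}$, and the second otherwise. We obtain $a>0$, depending only on $L,\theta,\eta$, such that for large $k$

$$\|u-\bar u\|\le\sigma,\qquad\|X_j(u)-X_j(\bar u)\|\le\sigma\quad(0\le j\le k),\qquad\text{where }\sigma:=2^{-ak}. \tag{12}$$

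*Step 2: polynomial approximation.* Let $\ell=\lfloor ak/(2\log_2L)\rfloor$, so that $L^\ell\le\sigma^{-1/2}$. Write $X_k=H_J\circ\dots\circ H_1$, where $H_1=X_0$ and each other $H_i$ is a composition of at most $\ell$ maps $G_m$. We can do this with $J\le J_0$, where $J_0$ is independent of $k$. By (11), the first two derivatives of each $H_i$ are bounded by $K:=\sigma^{-2}$ for large $k$.

Put $Y_0(u)=u$ and $Y_i=H_i\circ Y_{i-1}$. Let $T_i$ be the Taylor polynomial of degree $r$ of $H_i$ at $Y_{i-1}(\bar u)$. On the ball of radius $2\sigma$ around this point, (11) bounds both $H_i-T_i$ and its derivative by a constant times $\sigma^{(r-1)/2}$. Hence, for large $k$, we have on this ball

$$\|H_i-T_i\|\le\delta,\qquad\|H_i'-T_i'\|\le\delta,\qquad\text{where }\delta:=\sigma^{r/2-1}. \tag{13}$$

Since $a$ and $J_0$ do not depend on $r$, we can fix $r$, independently of $k$, so that for large $k$

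$$J_0(2K)^{2J_0}\delta\le\min\{\sigma,\theta^k\}. \tag{14}$$

Put $Z_0(u)=u$ and $Z_i=T_i\circ Z_{i-1}$. We claim that, on $Q\cap E_\omega$,

$$\|Z_i-Y_i\|\le(2K)^i\delta,\qquad \|T_i'(Z_{i-1})-H_i'(Y_{i-1})\|\le(2K)^i\delta.$$

Indeed, the first bound at rank $i-1$, together with (12) and (14), places $Z_{i-1}$ in the ball where (13) holds. Both quantities at rank $i$ are then at most $\delta+K(2K)^{i-1}\delta\le(2K)^i\delta$.

In particular, $\|T_i'(Z_{i-1})\|\le2K$. Comparing the two products of Jacobians one factor at a time gives $\|Z_J'-Y_J'\|\le J(2K)^{2J}\delta\le\theta^k$. The first $n$ components of $Z_J$ thus form a polynomial map $\pi$, of degree at most $D=r^{J_0}$, such that

$$\|\pi\|\le2\theta^k,\qquad\|\pi'-f_k'\|\le\theta^k\qquad\text{on }Q\cap E_\omega. \tag{15}$$

*Step 3: integration.* On a line parallel to the $i$th axis, a component $\pi^l$ of $\pi$ has at most $D$ intervals of monotonicity. The integral of $|\partial_i\pi^l|$ over the part of the line where $|\pi^l|\le2\theta^k$ is therefore at most $4D\theta^k$. By Fubini's theorem and (15),

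$$\int_{Q\cap E_\omega}\|f_k'\|\,du\le C\theta^kh^{p-1}.$$

Summing over the $O(h^{-p})$ cubes proves the lemma. □

**Proposition 5.** *Assume (H).*

*(i) For almost every $u$ such that $\alpha_0(u)<1$,*

$$\limsup_{k\to\infty}\big(P_k(u)\,\|\dot e_k(u)\|\big)^{1/k}\le\alpha_0(u). \tag{16}$$

*(ii) Suppose that the inputs in a measurable set $A$ produce at most $N_k$ distinct words $(m_0,\dots,m_{k-1})$, and that $\nu=\limsup N_k^{1/k}$ is finite. Then $\alpha_1(u)\le\nu\,\alpha_0(u)$ for almost every $u\in A$ such that $\alpha_0(u)<1$.*

**Proof.** Fix a rational $\theta\in(0,1)$, and suppose that $\alpha_0(u)<\theta$. We can find a rational $\delta>0$, an index $k_0$, a word $\omega_0$ of length $k_0$, and an open cube $B\ni u$ with rational vertices, such that:

(a) the first $k_0$ decisions at $u$ form $\omega_0$, and $\|e_k(u)\|<\min\{\delta,\theta^k\}$ for $k\ge k_0$;

(b) the composition prescribed by $\omega_0$ is defined and smooth near the closed doubled cube $2\bar B\subset U$;

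(c) the uniform bounds in (H) hold near the set $\{(w_*(u')+x,u'):\ u'\in2\bar B,\ \|x\|\le2\delta\}$.

There are countably many such quadruples $(\delta,k_0,\omega_0,B)$. Fix one that satisfies (b) and (c), and let $E$ be the set of $u\in B$ that satisfy (a).

Consider the error after the word $\omega_0$, as a function of $u$, and the maps

$$(x,u)\mapsto\Theta_m(w_*(u)+x,u)-w_*(u).$$

Multiply them by fixed smooth cutoff functions, equal to $1$ for $u\in B$ and $\|x\|\le\delta$, and supported in the doubled sets. We obtain maps $g$ and $F_m$ as in Lemma 4.

If $u\in E$ and its first $k_0+k$ decisions form the word $\omega_0\omega$, then $u\in E_\omega$ and $\dot e_{k_0+k}(u)=f_k'(u)$. All these inputs share one value $P_\omega$ of $P_{k_0+k}$, and $\sum_\omega P_\omega\le|U|$. The lemma therefore gives, for each $\eta>0$,

$$\int_EP_{k_0+k}\,\|\dot e_{k_0+k}\|\,du\le C|U|\,2^{\eta k}\theta^k.$$

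The series $\sum_k(2^{2\eta}\theta)^{-k}P_{k_0+k}\|\dot e_{k_0+k}\|$ is thus integrable on $E$, and hence finite almost everywhere. Letting $\eta\to0$ along a sequence, we see that the left side of (16) is at most $\theta$ almost everywhere on $E$. Taking the union over all quadruples and all rational $\theta$ proves (i).

For (ii), the inputs of $A$ with $P_k<1/(k^2N_k)$ form a set of measure at most $1/k^2$. By the Borel–Cantelli lemma, almost every $u\in A$ has $P_k(u)\ge1/(k^2N_k)$ for large $k$. Now apply (i). □

Bisection for the equation $y=u$ on $(0,1)$ gives a simple case of equality. There $\alpha_0=1/2$ and $P_k=2^{-k}$, and the computed derivative is always $0$ instead of $1$. The bound is also attained by our nested example. We perturb the tolerances at random to avoid near ties in the tests.

**Proposition 6.** *In the setting of Proposition 2, let $U$ be a bounded open interval and $\epsilon_k=\tau_k\theta^k$, where $\theta=0.975$ and the $\tau_k$ are independent and uniform on $[1,1.02]$. With probability one, both sides of (16) equal $\theta$ for almost every $u\in U$.*

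**Proof.** The tolerances satisfy the hypothesis of Proposition 2. Hence $\alpha_0\le\theta$, and

$$A_k:=\max_{j\le k}\|\dot e_j\|/\theta^j\to\infty.$$

By Proposition 5 and Fubini's theorem, it suffices to fix $u$ and show that the left side of (16) is almost surely at least $\theta$.

The gap $s_j=z_j-y_j$ is independent of $\tau_j$. Only a bounded number of the quantities $d^m|s_j|/(19\theta^j)$, $m\ge1$, lie in $[1/2,2]$. The probability that $\tau_j$ is within $(j+1)^{-2}$ of one of these quantities is therefore $O((j+1)^{-2})$, and exact equality has probability zero. Almost surely, there is then $c>0$ such that

$$\big|\,d^m|s_j|-t_j\big|\ge c\,\theta^j/(j+1)^2\qquad\text{for all }j\ge0,\ m\ge1.$$

As long as $u'$ has produced the same counts as $u$, we have $s_j(u')=s_j(u)+\dot s_j(u)(u'-u)$, because the steps are affine. By induction on $j$, the first $k$ counts agree whenever $|u'-u|\le c'/(k^2A_k)$, for a suitable $c'>0$. So $P_k(u)\ge c'/(k^2A_k)$ for large $k$.

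Since $A_k\to\infty$, there are infinitely many $k$ with $A_k=\|\dot e_k\|/\theta^k$. For these, $P_k\|\dot e_k\|\ge c'\theta^k/k^2$. □

## 5 Implementation Issues

In the direct mode, one can add a test on the derivatives to a loop, as proposed in [6]. In the reverse mode, the counts are fixed before any adjoint is known. One can then give each loop its own adjoint iteration [5], but the loops must be identified to the differentiator. We look instead for a change to the original program after which it can be differentiated as it stands.

Proposition 1 (iv) offers one such change, which is to let the floors tend to infinity. The work per outer iteration is then unbounded. Proposition 5 shows that, for almost every input, it is enough for bounded counts to change rarely.

Let $\mathcal K$ be a set of indices containing $0$, fixed in advance. The *monotone rule with resets in $\mathcal K$* is

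$$\underline m_k=\begin{cases}1&\text{if }k\in\mathcal K,\\ m_{k-1}&\text{otherwise.}\end{cases} \tag{17}$$

Between resets, the inner loop thus runs at least as long as it did the previous time. The rule uses no derivative and no constant of the problem.

**Proposition 7.** *Consider a $C^\infty$ safe pair and a fixed sequence of tolerances with $\theta=\limsup\epsilon_k^{1/k}<1$. Use rule (17), and let $E$ be the set of inputs at which the process converges.*

*(i) If $\mathcal K=\{0\}$, then $\alpha_1(u)\le\max\{\rho(R(u)),\theta\}<1$ for almost every $u\in E$.*

*(ii) Suppose that $\mathcal K$ has density zero, and let $E'$ be the set of $u\in E$ such that $\rho(R(u))<\liminf\epsilon_{k+1}/\epsilon_k$. Then the sequence of counts is bounded for every $u\in E'$, and $\alpha_1(u)\le\alpha_0(u)\le\theta$ for almost every $u\in E'$.*

**Proof.** We may assume that $U$ is bounded. The counts are Borel functions of $u$, so (H) holds by Proposition 1 (i). By Proposition 1 (ii), $\alpha_0\le\max\{\rho(R),\theta\}<1$ on $E$.

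In both cases, the number $n_k$ of resets before index $k$ is $o(k)$. Fix $\bar m$, and consider the inputs of $E$ whose counts never exceed $\bar m$. Their first $k$ counts change value at most $\bar mn_k$ times. The number of possible words is therefore at most

$$\sum_{i\le\bar mn_k}\binom ki\,\bar m^{\,i+1}=2^{o(k)}.$$

Proposition 5 (ii) applies with $\nu=1$. Taking the union over $\bar m$, we find that $\alpha_1\le\alpha_0$ at almost every input of $E$ with bounded counts.

In case (i), the counts are nondecreasing. They are either bounded or tend to infinity, and Proposition 1 (iv) covers the second possibility.

In case (ii), Proposition 1 (iii) gives $m_k\le\max\{\bar m,m_{k-1}\}$ for some $\bar m$ and all large $k$, so the counts are bounded. Finally, $\rho(R)<\liminf\epsilon_{k+1}/\epsilon_k\le\theta$ on $E'$, whence $\alpha_0\le\theta$. □

Resets are useful because the first inner loop starts cold and may be long. One can take, for instance, $\mathcal K=\{0,1,4,9,\dots\}$. Under the conditions of (ii), for almost every input, both the value and the derivative reach accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ inner steps in all. The constant may depend on the input. This applies to the program of the introduction, for which the plain rule fails at every input.

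The exceptional null set in Proposition 7 cannot be removed. In (6), take $y_0=z_0=0$ and $u=0$. Every step vanishes, so (17) gives $m_k=1$ for all $k$. The matrix in (8) then has characteristic polynomial $t^2-95.95\,t+95$, whose two roots exceed $1$, and the derivatives diverge. A test on values learns nothing from a run that starts at the solution. For such inputs, one can fall back on floors that tend to infinity.

## References

[1] S. Akbarzadeh, J. Hückelheim, and J.-D. Müller (2020). Consistent treatment of incompletely converged iterative linear solvers in reverse-mode algorithmic differentiation. *Computational Optimization and Applications*, 77, 597–616.

[2] T. Beck (1994). Automatic differentiation of iterative processes. *Journal of Computational and Applied Mathematics*, 50, 109–118.

[3] J. Bolte, E. Pauwels, and S. Vaiter (2022). Automatic differentiation of nonsmooth iterative algorithms. *Advances in Neural Information Processing Systems*, 35. arXiv:2206.00457.

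[4] D. Burguet (2020). Entropy of physical measures for $C^\infty$ dynamical systems. *Communications in Mathematical Physics*, 375, 1201–1222.

[5] B. Christianson (1994). Reverse accumulation and attractive fixed points. *Optimization Methods and Software*, 3, 311–326.

[6] J. Ch. Gilbert (1992). Automatic differentiation and iterative processes. *Optimization Methods and Software*, 1, 13–21.

[7] A. Griewank, C. Bischof, G. Corliss, A. Carle, and K. Williamson (1993). Derivative convergence for iterative equation solvers. *Optimization Methods and Software*, 2, 321–355.

[8] J. Hückelheim, H. Menon, W. Moses, B. Christianson, P. Hovland, and L. Hascoët (2023). Understanding automatic differentiation pitfalls. arXiv:2305.07546.

[9] S. Mehmood, F. Knoll, and P. Ochs (2026). Understanding the curse of unrolling. arXiv:2602.19733.

[10] S. Mehmood and P. Ochs (2024). Automatic differentiation of optimization algorithms with time-varying updates. arXiv:2410.15923.

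[11] N. K. Nichols (1973). On the convergence of two-stage iterative processes for solving linear equations. *SIAM Journal on Numerical Analysis*, 10, 460–469.

[12] D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa (2022). The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271.

[13] S. Tatikonda and S. Mitter (2004). Control under communication constraints. *IEEE Transactions on Automatic Control*, 49, 1056–1068.

[14] Y. Yomdin (1987). Volume growth and entropy. *Israel Journal of Mathematics*, 57, 285–300.
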